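# The tails of a contrast-based posterior distribution are controlled by one more mode: A short proof of the Gaussian limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soubeyrand, Carpentier, Desassis and Chadœuf (2008) described the asymptotic behavior of the posterior distribution and of the MAP estimator obtained when a contrast takes the place of the likelihood. We give a short, self-contained proof of their theorem. The usual proofs of such results divide the parameter space into regions and bound the posterior on each. Here that step is replaced by an evaluation at one point. The posterior density multiplied by a polynomial weight has a consistent mode, for the same reason as the posterior density itself, and Taylor's formula at this mode yields an integrable bound on the whole space. The proof uses two derivatives of the contrast, and it also gives convergence in total variation and convergence of all posterior moments.

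**Key words.** Bernstein–von Mises theorem; Laplace's method; Minimum contrast; Quasi-Bayesian estimation.

# 1 Introduction

When a likelihood is intractable, as often happens with spatial data, a parameter $\theta$ can be estimated by minimizing a contrast $U_t$, where $t$ is the sample size. Soubeyrand et al. (2008) combine the contrast with a prior density $c$ into the contrast-based (CB) posterior density, which is proportional to $c\,e^{-tU_t}$. Their theorem has three parts. The mode of this density, called the CB–MAP estimator, is consistent and asymptotically normal. It differs from the minimum contrast estimator by an explicit term of order $1/t$. Finally, the CB–posterior density is asymptotically equivalent to a Gaussian density centered at its mode.

The last part carries the difficulty. Taylor's formula gives the shape of the density near the mode, but the normalizing constant depends on the mass located elsewhere. The original proof does not bound this mass. Related results in the literature handle it in two ways.

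- Most proofs divide the parameter space. Chernozhukov and Hong (2003) use three regions, and Schillings et al. (2020) estimate three integrals. The simplest general proof we know, and the closest to ours, is that of Miller (2021, Theorem 4). It uses a Gaussian bound inside a fixed ball and an exponentially small bound outside, then applies the generalized dominated convergence theorem. It is written for deterministic sequences with a cubic Taylor remainder, so it has to be adapted to a contrast which has two derivatives and converges in probability.

- Other proofs rely on additional structure. Brunel (2026) uses convex analysis for log-concave posteriors. Rosa (2026) applies Stein's method once the posterior is known to concentrate.

Our observation is that the tail bound follows from the argument which gives the consistency of the CB–MAP estimator. That argument applies to any weight whose logarithm is $o(t)$, and hence to the prior multiplied by a polynomial in the rescaled parameter. The weighted density therefore reaches its maximum at a point where the local expansion is valid. Bounding it at that point bounds it everywhere.

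Section 2 sets out the assumptions and proves two classical facts. Section 3 states and proves the three parts of the theorem. Section 4 examines the assumptions on examples, and section 5 compares the proof with earlier ones.

# 2 Recall: Two facts about contrasts

## 2.1 Setting and assumptions

Let $U_t$ be a random function on $\Theta$ and let $\hat\theta_t$ minimize it. Write $\mathbf{grad}$ for the gradient, $\mathbf H$ for the Hessian and a prime for the transpose. All limits are taken as $t\to\infty$. The assumptions are numbered as in Soubeyrand et al. (2008):

$H_1$: $\Theta$ is a compact subset of $\mathbb R^p$, with $\theta$ as an interior point.

$H_2$: $U_t$ converges in probability, uniformly on $\Theta$, to a function $K(\cdot,\theta)$ such that $K(\alpha,\theta)>K(\theta,\theta)$ for $\alpha\ne\theta$.

$H_3$: $U_t$ is of class $C^2$.

$H_4$: $\sqrt t\,\mathbf{grad}\,U_t(\theta)\to\mathcal N(0,\Gamma_\theta)$ in law.

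$H_5$: $\mathbf HU_t(\theta)\to I_\theta$ in probability, with $I_\theta$ invertible.

$H_6$: $\sup_{\|\beta\|\le\epsilon_t}\|\mathbf HU_t(\theta+\beta)-\mathbf HU_t(\theta)\|\to0$ in probability, for every deterministic sequence $\epsilon_t\to0$.

The source gives these assumptions in abridged form, referring to Dacunha-Castelle and Duflo (1982), and two points have been made precise. First, it states $H_6$ with an unspecified $\epsilon>0$, which implies the version above. Second, it does not say whether the convergence to $K$ is uniform or pointwise. With pointwise convergence alone the theorem is false (section 4.2). We use $H_2$ only through the weaker separation property (2) below, which may be assumed instead.

A random sequence is *consistent* if it tends to $\theta$ in probability. Maximizers and minimizers are chosen measurably and need not be unique. Relations involving $o_P$ are understood on events whose probability tends to one.

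## 2.2 Consistency of weighted modes

Let $w_t$ be a positive continuous function on $\Theta$, possibly random. Then

$$\max_\Theta|\log w_t|=o_P(t)\quad\Longrightarrow\quad\text{any maximizer of } w_t\,e^{-tU_t}\text{ is consistent.}\tag{1}$$

*Proof of (1).* Fix $r>0$. As a uniform limit, $K(\cdot,\theta)$ is continuous. On the compact set $\{\alpha\in\Theta:\|\alpha-\theta\|\ge r\}$, it therefore exceeds $K(\theta,\theta)+2\eta$ for some $\eta>0$. Hence

$$P\{U_t(\alpha)\ge U_t(\theta)+\eta\ \text{ whenever }\|\alpha-\theta\|\ge r\}\to1.\tag{2}$$

But a maximizer $\alpha_t$ satisfies $U_t(\alpha_t)-U_t(\theta)\le t^{-1}\log\{w_t(\alpha_t)/w_t(\theta)\}=o_P(1)$. Thus $P(\|\alpha_t-\theta\|\ge r)\to0$. ∎

## 2.3 Taylor's formula at a consistent point

The matrix $I_\theta$ is positive definite. Moreover, with $q(a)=\frac12a'I_\theta a$, every consistent sequence $\alpha_t$ satisfies

$$\mathbf{grad}\,U_t(\alpha_t)=\{I_\theta+o_P(1)\}(\alpha_t-\hat\theta_t),\tag{3}$$

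$$t\{U_t(\alpha_t)-U_t(\hat\theta_t)\}=\{1+o_P(1)\}\,q\big(\sqrt t(\alpha_t-\hat\theta_t)\big).\tag{4}$$

*Proof of (3) and (4).* By (1) with $w_t=1$, $\hat\theta_t$ is consistent. Choose $\epsilon_t\to0$ so slowly that the ball of center $\theta$ and radius $\epsilon_t$ contains $\hat\theta_t$ and $\alpha_t$ with probability tending to one. For large $t$ this ball is interior to $\Theta$. By $H_5$ and $H_6$, $\mathbf HU_t=I_\theta+o_P(1)$ uniformly on it.

At the interior minimum $\hat\theta_t$, the gradient vanishes and the Hessian is positive semidefinite. The invertible limit $I_\theta$ is thus positive definite. Taylor's formula with integral remainder, on the segment from $\hat\theta_t$ to $\alpha_t$, now gives (3) and (4). ∎

# 3 The theorem and its proof

## 3.1 The CB–posterior density and its mode

Assume $H_1$–$H_6$, and let the prior density $c$ be continuous and strictly positive on $\Theta$. The CB–posterior density is

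$$p_t(\alpha)=\frac{c(\alpha)e^{-tU_t(\alpha)}}{\int_\Theta c(\beta)e^{-tU_t(\beta)}\,d\beta},\qquad\alpha\in\Theta,$$

extended by zero outside $\Theta$. The CB–MAP estimator $\tilde\theta_t$ is a maximizer of $p_t$. The theorem consists of statements (5) to (8).

## 3.2 Limit law of the CB–MAP estimator

The estimator $\tilde\theta_t$ is consistent, and

$$\sqrt t(\tilde\theta_t-\theta)\to\mathcal N(0,I_\theta^{-1}\Gamma_\theta I_\theta^{-1})\quad\text{in law.}\tag{5}$$

*Proof of (5).* Consistency is (1) with $w_t=c$. Put $b_t=\sqrt t(\tilde\theta_t-\hat\theta_t)$. By (4), the inequality $p_t(\tilde\theta_t)\ge p_t(\hat\theta_t)$ reads

$$\{1+o_P(1)\}\,q(b_t)\le\log\{c(\tilde\theta_t)/c(\hat\theta_t)\}=o_P(1),$$

so $b_t=o_P(1)$. Applying (3) at $\alpha_t=\theta$ gives

$$\sqrt t(\tilde\theta_t-\theta)=b_t-\{I_\theta+o_P(1)\}^{-1}\sqrt t\,\mathbf{grad}\,U_t(\theta).$$

Conclude with $H_4$ and Slutsky's lemma. ∎

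## 3.3 Deviation from the minimum contrast estimator

In this subsection only, let $c$ be differentiable, with gradient continuous at $\theta$. The original proof uses this continuity when it replaces $\mathbf{grad}\,c(\tilde\theta_t)$ by $\mathbf{grad}\,c(\theta)$, and it cannot be dropped (section 4.2). Then

$$\tilde\theta_t-\hat\theta_t=\frac{I_\theta^{-1}\,\mathbf{grad}\,c(\theta)}{t\,c(\theta)}+o_P(1/t).\tag{6}$$

*Proof of (6).* With probability tending to one, $\tilde\theta_t$ is an interior maximum of $\log c-tU_t$. By (3),

$$\frac{\mathbf{grad}\,c(\tilde\theta_t)}{c(\tilde\theta_t)}=t\,\mathbf{grad}\,U_t(\tilde\theta_t)=\{I_\theta+o_P(1)\}\,t(\tilde\theta_t-\hat\theta_t).$$

The left-hand side tends in probability to $\mathbf{grad}\,c(\theta)/c(\theta)$. ∎

## 3.4 Gaussian limit of the CB–posterior distribution

Let $g_t(a)=t^{-p/2}p_t(\tilde\theta_t+a/\sqrt t)$ be the rescaled posterior density, and let $\varphi$ be the density of $\mathcal N(0,I_\theta^{-1})$. Then

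$$\log\frac{g_t(a_t)}{\varphi(a_t)}=o_P(1)\{1+q(a_t)\}\quad\text{for every random sequence }a_t=o_P(\sqrt t),\tag{7}$$

$$\int_{\mathbb R^p}\{1+q(a)\}^m\,|g_t(a)-\varphi(a)|\,da=o_P(1)\quad\text{for every }m\ge0.\tag{8}$$

The quotient $g_t(a)/\varphi(a)$ is the ratio of $p_t$ to the density of $\mathcal N(\tilde\theta_t,(tI_\theta)^{-1})$, evaluated at $\tilde\theta_t+a/\sqrt t$. Since $a_t$ may be chosen as the worst point of a closed ball, the $o_P(1)$ in (7) is uniform over $\|a\|\le t^\delta$ for each $\delta<1/2$. This is the range treated by Soubeyrand et al. (2008). In particular the ratio tends to one uniformly for bounded $a$, which is their asymptotic equivalence. Statement (8) adds convergence in total variation and convergence of all moments.

*Proof of (7) and (8).* Put $k_t(a)=p_t(\tilde\theta_t+a/\sqrt t)/p_t(\tilde\theta_t)$. If $a_t=o_P(\sqrt t)$, then $\tilde\theta_t+a_t/\sqrt t$ is consistent. Apply (4) at this point and at $\tilde\theta_t$. Since $c$ is continuous and $b_t=o_P(1)$,

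$$\log k_t(a_t)=o_P(1)-\{1+o_P(1)\}\,q(a_t+b_t)=-q(a_t)+o_P(1)\{1+q(a_t)\}.\tag{9}$$

Now let $N=m+p$, and let $a_t^*$ maximize $(1+q)^Nk_t$. The point $\tilde\theta_t+a_t^*/\sqrt t$ maximizes $w_te^{-tU_t}$, where

$$w_t(\alpha)=c(\alpha)\big\{1+q\big(\sqrt t(\alpha-\tilde\theta_t)\big)\big\}^N.$$

Since $\Theta$ is compact, $\max_\Theta|\log w_t|=O(\log t)$. By (1), $a_t^*=o_P(\sqrt t)$, so (9) applies at $a_t^*$. Writing $x_t=1+q(a_t^*)$, we get $\log k_t(a_t^*)\le1-x_t/2$ on an event $A_t$ whose probability tends to one. On $A_t$, for **all** $a\in\mathbb R^p$,

$$\{1+q(a)\}^Nk_t(a)\ \le\ x_t^Ne^{1-x_t/2}\ \le\ C:=\sup_{x\ge1}x^Ne^{1-x/2}<\infty.\tag{10}$$

We also have $(1+q)^Ne^{-q}\le C$. Therefore

$$D_t:=\mathbf 1_{A_t}\,(1+q)^m\,|k_t-e^{-q}|\ \le\ C(1+q)^{-p},$$

and the right-hand side is a fixed integrable function on $\mathbb R^p$. For each fixed $a$, $D_t(a)$ is bounded and tends to zero in probability by (9), so $E\,D_t(a)\to0$. By Fubini's theorem and dominated convergence, $E\int D_t\to0$. Hence

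$$\int(1+q)^m|k_t-e^{-q}|=o_P(1).\tag{11}$$

In particular $\int k_t\to\int e^{-q}>0$ in probability. Since $g_t=k_t/\int k_t$ and $\varphi=e^{-q}/\int e^{-q}$, (9) gives (7) and (11) gives (8). ∎

## 3.5 Summary: consequences for inference

The inference rules proposed by Soubeyrand et al. (2008) follow. When $\Gamma_\theta=I_\theta$, the Gaussian laws in (5) and (8) coincide, so the rescaled CB–posterior distribution approximates the limit law of the estimator.

For any $\Gamma_\theta$, the CB–posterior distribution provides an estimate of $I_\theta$. By (8) with $m=1$, $t$ times its variance matrix tends in probability to $I_\theta^{-1}$. When $p=1$, (7) at $a_t=0$ shows that $2\pi p_t(\tilde\theta_t)^2/t$ tends in probability to $I_\theta$.

# 4 The assumptions on examples

## 4.1 Contrasts from spatial statistics

The source considers least squares for a variogram at finitely many lags, the pseudo-likelihood of a binary Markov field, and weighted least squares for two moments. Each contrast has the form $U_t(\alpha)=F(\alpha,S_t)$, where $S_t$ is a finite-dimensional statistic converging in probability to a constant. This statistic is, respectively, the sample variogram, the vector of frequencies of local configurations, and the vector of sample moments.

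In these models $F$ and its Hessian in $\alpha$ are jointly continuous, hence uniformly continuous on compact sets. The uniformity in $H_2$ and our version of $H_6$ are therefore automatic.

## 4.2 Why the statement has to be read in this way

Take $\Theta=[-1,3]$ and $\theta=0$. Let $Z$ be standard normal and write $u=\alpha-Z/\sqrt t$.

**Pointwise convergence of the contrast is not enough.** Let $\psi$ be smooth and vanish outside $[1,2]$, with $\psi(3/2)=1$. Take a uniform prior and

$$U_t(\alpha)=u^2/2-\psi(t(\alpha-1)).$$

Then $U_t(\alpha)\to\alpha^2/2$ for every $\alpha$, and $H_3$–$H_6$ hold, even with a fixed radius in $H_6$. However, $U_t\ge0$ on $[-1,1]$, while $U_t(1+3/(2t))\to-1/2$. So $P(\tilde\theta_t>1)\to1$ and consistency fails.

**Differentiability of the prior is not enough for (6).** Take $U_t=u^2/2$ and $c(\alpha)\propto\exp\{\alpha^2\sin(1/\alpha)\}$, extended by continuity at $0$, where its derivative is zero. With probability tending to one, $\hat\theta_t=Z/\sqrt t$ and

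$$t(\tilde\theta_t-\hat\theta_t)=2\tilde\theta_t\sin(1/\tilde\theta_t)-\cos(1/\tilde\theta_t).$$

If (6) held, both $\cos(1/\tilde\theta_t)$ and $1/\tilde\theta_t-\sqrt t/Z$ would tend to zero in probability, and so would $\cos(\sqrt t/Z)$. But $E\cos^2(\sqrt t/Z)\to1/2$ by the Riemann–Lebesgue lemma.

**The equivalence of densities is local.** Take $U_t=u^2/2+u^4$ and a uniform prior. With probability tending to one, $k_t(a)=\exp(-a^2/2-a^4/t)$ on its support. At any fixed $\alpha\ne0$, the ratio of $p_t$ to the Gaussian density then tends to zero. The equivalence must therefore be expressed in the rescaled variable, as in (7).

# 5 Discussion

Most ingredients above are classical. Statement (1) is the usual consistency argument for M-estimators (van der Vaart, 1998, Theorem 5.7). Expansion (9) corresponds to the local expansion of Soubeyrand et al. (2008), and section 3.3 is essentially their calculation. Concluding by dominated convergence is standard in Laplace's method; see Miller (2021). The separation property (2) and weighted norms like that in (8) are used by Chernozhukov and Hong (2003). Bounding an auxiliary function at its maximum is familiar from maximum principle arguments for differential equations. What we have not seen elsewhere is the use of this device, with (1), to obtain the posterior bound (10).

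That step is the simplification. Even on a compact set, the usual proof must extend the quadratic approximation to a ball of fixed radius, derive a Gaussian bound there, and use separation a second time outside the ball. It must then combine the two bounds or integrate them separately. Here separation is used once, in (1), which is needed anyway for the estimator. Taylor's formula is used only at consistent points, as it is for the estimator. No integral is split, and the same dominating function $(1+q)^{-p}$ serves, up to a constant, for the normalizing constant and for every moment.

The argument uses the compactness of $\Theta$ and the continuity of the prior, both of which belong to the setting of Soubeyrand et al. (2008). For unbounded parameter spaces, or priors continuous only at $\theta$, we refer to Miller (2021).

# References

Brunel, V.-E. (2026). Bernstein–von Mises theorem for log-concave posteriors. arXiv:2602.10256.

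Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *Journal of Econometrics* 115, 293–346.

Dacunha-Castelle, D. and Duflo, M. (1982). *Probabilités et Statistiques*. Masson, Paris.

Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *Journal of Machine Learning Research* 22. arXiv:1907.09611.

Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

Schillings, C., Sprungk, B. and Wacker, P. (2020). On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems. *Numerische Mathematik* 145. arXiv:1901.03958.

Soubeyrand, S., Carpentier, F., Desassis, N. and Chadœuf, J. (2008). Incorporating a contrast in the Bayesian formula: What consequences for the MAP estimator and the posterior distribution? Applications in spatial statistics. arXiv:0804.4780.

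van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
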